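# How Often Can the $\sqrt{\mathsf{KL}}$ Bound for Policy Alignment Be Tight? A Threshold at $4\pi$ Nats

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a reward is sub-Gaussian with variance proxy $\sigma^2$ under the reference policy, no policy within $\mathsf{KL}$ budget $\Delta$ improves it by more than $\sqrt{2\sigma^2\Delta}$. Mroueh (2024) proposed this bound as the explanation of the scaling laws of alignment. A scaling law concerns one reward at many budgets, and we ask how often one reward can attain the bound. The critical spacing is $4\pi$ nats. A reward that attains the bound at every multiple of some $h<4\pi$ is Gaussian, while explicit non-Gaussian rewards attain it at every multiple of $4\pi$. We find the exact trade-off between the density of tight budgets and the exponential decay of the slack. The threshold is robust: for $h<4\pi$, tightness up to $\varepsilon$ at $h,\dots,Kh$ leaves a worst-case Kolmogorov distance to the Gaussian of exact order $\min(K,\log(1/\varepsilon))^{-1/2}$. Finally, for the best of $n$ policy, every fixed reward misses Mroueh's bound by at least $(\frac12-o(1))\log\log n$ nats on a set of $n$ of logarithmic density one. The Gaussian shows that this is optimal.

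## 1. Introduction

Alignment raises the expected reward of a language model while keeping the model close to a reference policy $\pi_{\rm ref}$. It is done at training time by $\mathsf{KL}$-constrained reinforcement learning (RL), or at test time by keeping the best of $n$ samples. Bai et al. (2022) and Gao et al. (2023) reported that the improvement in the optimized reward grows roughly like $\sqrt{\mathsf{KL}}$. Mroueh (2024, Proposition 3) traced this to the transportation inequality

$$\mathbb E_{P}\,r-\mathbb E_{\pi_{\rm ref}}r\le\sqrt{2\sigma^2\,\mathsf{KL}(P\|\pi_{\rm ref})},\tag{1}$$

which holds for every policy $P$ when the reference reward is sub-Gaussian with variance proxy $\sigma^2$. He specialized it to best of $n$, raised the question of its tightness, and gave a tail adaptive version based on the Rényi divergence.

A Gaussian reward attains (1) at every budget, so the constant cannot be lowered. However, a language model has countably many responses, and its reward is never Gaussian. We therefore ask how far (1) can be improved for a *fixed non-Gaussian* reward as the budget varies.

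Monteiro Paes et al. (2026) express the optimal improvement through a Jeffreys divergence and describe (1) as non-achievable. The work closest to ours is in probability. Bobkov, Chistyakov and Götze (2023) asked whether a non-Gaussian, strictly sub-Gaussian law can touch the Gaussian bound on its Laplace transform away from the origin. They showed that it can, with periodic examples such as $(1-c\sin^4\lambda)e^{\lambda^2/2}$. Such contact points also govern the central limit theorem of Bobkov and Götze (2024). In our terms, a periodic example attains (1) at order $\sqrt B$ budgets in $[0,B]$. We obtain linearly many, with the optimal density.

Our contributions are:

1. We prove in Theorem 1 that the tight budgets of a non-Gaussian reward have logarithmic density at most $1/(4\pi)$. We attain this with an explicit density, and also with a reward on a countable response space.
2. We determine in Theorem 2 the exact trade-off between the density of tight budgets and the decay rate of the slack in (1).
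3. We show in Theorem 3 that the same threshold governs approximate tightness at finitely many budgets, with matching upper and lower bounds. Proposition 2 identifies the equality cases of the tail adaptive bound.
4. We improve in Theorem 4 the best of $n$ bound for every fixed reward and almost all $n$. We show that both the improvement and the size of the set of nearly tight $n$ are optimal.

## 2. The Tightness Problem

### 2.1. Tight Budgets

**Notations.** We fix the prompt, as in Section 3.1 of Mroueh (2024). An unadorned $\pi$ is always the number. Let $\mu$ be the law under $\pi_{\rm ref}$ of the standardized reward $R=(r-\mathbb E_{\pi_{\rm ref}}r)/\sigma$, where $\sigma>0$. Put $L(z)=\int e^{zx}d\mu(x)$ and $\psi=\log L$ on $\mathbb R$. The sub-Gaussian assumption says that $\mu$ belongs to

$$\mathcal S=\{\mu:\ L(\lambda)\le e^{\lambda^2/2}\ \text{ for all }\lambda\in\mathbb R\}.$$

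Every $\mu\in\mathcal S$ is centered, and is realized by taking its support as the response space and $r(y)=y$. We write $\mathcal N$ for the standard Gaussian law, $\varphi$ for its density and $\Phi$ for its distribution function. The Kolmogorov distance $d_{\rm Kol}$ is the supremum distance between distribution functions, and $\mathbb N=\{1,2,\dots\}$.

The best standardized improvement at budget $\Delta>0$ is

$$G(\Delta)=\sup\Big\{\int x\,d\nu:\ \mathsf{KL}(\nu\|\mu)\le\Delta\Big\}.$$

Indeed, passing from a policy to its reward law cannot increase $\mathsf{KL}$. Conversely, the policy with density $\frac{d\nu}{d\mu}(R)$ has reward law $\nu$ and the same $\mathsf{KL}$. Inequality (1) reads $G(\Delta)\le\sqrt{2\Delta}$. Define the *slack* and the set of *tight budgets* by

$$s(\Delta)=\Delta-\tfrac12G(\Delta)^2\in[0,\Delta],\qquad \mathcal T(\mu)=\{\Delta>0:\ s(\Delta)=0\}.$$

The slack is the number of nats that can be subtracted from the budget in (1). Its *decay rate* is

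$$\kappa(\mu)=\liminf_{\Delta\to\infty}\frac1\Delta\log\frac1{s(\Delta)}\in[0,\infty].$$

### 2.2. A Reduction to Zeros of Analytic Functions

Put

$$f(z)=1-e^{-z^2/2}L(z),\qquad g(w)=f(\sqrt{2w})\quad(|\arg w|<\pi).$$

For real $\lambda$, put $a(\lambda)=\lambda^2/2-\psi(\lambda)=-\log(1-f(\lambda))$.

**Lemma 1 (Slack and Zeros).** *Let $\mu\in\mathcal S$.*

*(i) The function $f$ is entire, $f(0)=0$, and $0\le f<1$ on $\mathbb R$. It vanishes identically only for $\mu=\mathcal N$. Moreover,*

$$|f(x+iy)|\le2e^{y^2/2},\qquad |g(te^{i\theta})|\le2e^{t(1-\cos\theta)/2}.\tag{2}$$

*(ii) We have $\frac12g(\Delta)\le s(\Delta)\le\sup_{\lambda>0}a(\lambda)$. A budget $\Delta$ is tight if and only if $g(\Delta)=0$, and then $g'(\Delta)=0$ as well.*

*(iii) We have $\kappa(\mu)=-\limsup_{\Delta\to\infty}\Delta^{-1}\log g(\Delta)$.*

The lemma suggests where the threshold lies. On the imaginary axis, $g$ grows at most like $e^{|w|/2}$. The model function with double zeros on $h\mathbb N$ is $\sin^2(\pi w/h)$, which grows there like $e^{2\pi|w|/h}$. The two rates agree at $h=4\pi$. All proofs are in the Appendix.

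## 3. Tightness of Transportation Inequalities for the RL Policy

### 3.1. The Threshold at $4\pi$ Nats

**Theorem 1 (Critical Spacing).**

*(i) If $\mu\in\mathcal S$ and $\mu\ne\mathcal N$, there is a constant $C_\mu$ such that*

$$\sum_{\Delta\in\mathcal T(\mu),\ \Delta\le B}\frac1\Delta\le\frac{\log B}{4\pi}+C_\mu\qquad\text{for all }B\ge1.$$

*In particular, for $0<h<4\pi$, the only law in $\mathcal S$ that is tight on $h\mathbb N$ is $\mathcal N$.*

*(ii) The law $\mu_*$ with density*

$$\varphi(x)\Big[1+\frac13\Big(2^{1/4}\cos\Big(\frac{x^2}2-\frac\pi8\Big)-\sqrt2\,e^{-x^2/2}\Big)\Big]\tag{3}$$

*belongs to $\mathcal S$, has variance $1$, and satisfies $\mathcal T(\mu_*)=4\pi\mathbb N$.*

*(iii) There is a countably supported $\mu\in\mathcal S$ with $\mathcal T(\mu)=4\pi\mathbb N$.*

On a countable response space, part (i) applies to every sub-Gaussian reward, and part (iii) shows that the constant $4\pi$ is optimal there.

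Part (i) is a Carlson-type uniqueness statement and follows from Carleman's formula. The examples show that the extremal growth is compatible with being a sub-Gaussian probability law. Perturbing the Gaussian by an oscillation is an old idea, which underlies Stieltjes' lognormal example and the laws of Bobkov et al. (2023). Those oscillations have a fixed period, whereas the frequency in (3) grows linearly with $x$.

### 3.2. The Trade-off Between Tightness and Slack

A set $T\subset(0,\infty)$ has *density* $d$ if $\#(T\cap(0,B])/B\to d$. The empty set has density $0$.

**Theorem 2 (Density and Decay).** *Let $\mu\in\mathcal S$, $\mu\ne\mathcal N$, and suppose that $\mathcal T(\mu)$ contains a set of density $d\ge0$. Then $\kappa=\kappa(\mu)$ is finite and*

$$(2\pi d)^2\le\kappa(1-\kappa).\tag{4}$$

*Conversely, for every pair $(\kappa,d)$ with $d>0$ that satisfies (4), there is a non-Gaussian $\mu\in\mathcal S$ with $\kappa(\mu)=\kappa$ and $\mathcal T(\mu)=d^{-1}\mathbb N$.*

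Taking $d=0$ gives $\kappa\le1$. Thus, for every non-Gaussian reward and every $\eta>0$,

$$G(\Delta)\le\sqrt{2\big(\Delta-e^{-(1+\eta)\Delta}\big)}$$

on an unbounded set of budgets. The converse shows that $1+\eta$ cannot be replaced by any number below $1$.

In the other direction, tightness on a grid forces near-tightness between the grid points. If $\mu$ is tight on $h\mathbb N$ with $h\ge4\pi$, then its slack at all budgets decays at rate at least $\frac12\big(1-\sqrt{1-(4\pi/h)^2}\big)$. This rate is attained.

### 3.3. Approximate Tightness at Finitely Many Budgets

A finite set of tight budgets is subject to no restriction.

**Proposition 1 (Prescribed Budgets).** *For any set $T$ of $K\ge1$ positive numbers, there is $\mu\in\mathcal S$ with $\mathcal T(\mu)=T$ and $d_{\rm Kol}(\mu,\mathcal N)\ge1/(200\sqrt K)$.*

The threshold nevertheless decides what finitely many approximate equalities say about the reward. Define

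$$U_h(K,\varepsilon)=\sup\big\{d_{\rm Kol}(\mu,\mathcal N):\ \mu\in\mathcal S,\ s(kh)\le\varepsilon\text{ for }k=1,\dots,K\big\}.$$

**Theorem 3 (Sharp Stability).** *Let $K\ge1$ and $0\le\varepsilon\le1/2$, with $\log(1/0)=\infty$. If $0<h<4\pi$, then*

$$\frac{c}{\sqrt{\min(K,\log(1/\varepsilon))}}\le U_h(K,\varepsilon)\le\frac{C_h}{\sqrt{\min(K,\log(1/\varepsilon))}},$$

*where $c>0$ is absolute and $C_h$ depends only on $h$. If $h\ge4\pi$, then $U_h(K,\varepsilon)\ge c_h>0$ for all $K$ and $\varepsilon$.*

So a reward curve that follows (1) closely on a long grid finer than $4\pi$ nats must come from a nearly Gaussian reward. On a grid of spacing $4\pi$ or more, even exact agreement at every grid point does not imply this.

### 3.4. Equality in the Tail Adaptive Inequality

Suppose that the reward is also sub-Gaussian under $P$, with proxy $\sigma_P^2$. Let $D_\alpha$ be the Rényi divergence of order $\alpha\in(0,1)$. Theorem 4 of Mroueh (2024) states that

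$$\mathbb E_P\,r-\mathbb E_{\pi_{\rm ref}}r\le\sqrt{2\big((1-\alpha)\sigma_P^2+\alpha\sigma^2\big)D_\alpha(P\|\pi_{\rm ref})/\alpha}.\tag{5}$$

**Proposition 2 (Equality Cases).** *Assume that the left side of (5) is positive. Equality holds if and only if $\sigma_P=\sigma$ and there is $\Delta>0$ such that*

$$dP\propto e^{\sqrt{2\Delta}\,R}\,d\pi_{\rm ref}\qquad\text{and}\qquad\Delta,\ \alpha^2\Delta\in\mathcal T(\mu).$$

In particular, (5) is strict whenever the improvement is positive and the two proxies differ. Its constant still cannot be lowered for non-Gaussian rewards. The single law $\mu_*$ attains it for the dense set of orders $\alpha=\sqrt{j/k}$, $1\le j<k$, with $\Delta=4\pi k$.

## 4. Tightness for the Best of $n$ Policy

Let $m_n$ be the expected maximum of $n$ independent draws from $\mu$. This is the standardized improvement of the best of $n$ policy. Corollary 1 of Mroueh (2024) gives

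$$m_n\le\sqrt{2k_n},\qquad k_n=\log n-\frac{n-1}n.\tag{6}$$

Put $s_n=k_n-m_n^2/2$. Comparisons with the Gaussian in convex order (Davis and Power, 2026; Zhang, 2026) lose a multiplicative constant, so they do not control $s_n$ for large $n$. We instead bound all the $s_n$ together. Let $\gamma$ be Euler's constant.

**Theorem 4 (One Reward, All $n$).**

*(i) For every $\mu\in\mathcal S$ and $N\ge1$,*

$$\sum_{n\le N}\frac{e^{-s_n}}n\le e^{1+\gamma}\Big(1+\sqrt{k_N/\pi}\Big).\tag{7}$$

*(ii) For $\mu=\mathcal N$, we have $s_n=\frac12\log(4\pi\log n)-1-\gamma+o(1)$, and the ratio of the two sides of (7) tends to $1$.*

*(iii) For every $\eta>0$, there are $\mu\in\mathcal S$ and $c>0$ such that, for all large $N$,*

$$\sum_{n\le N:\ s_n\le\eta}\frac1n\ge c\sqrt{\log N}.$$

To interpret (7), let $E_t=\{n\ge2:s_n<\frac12\log\log n-t\}$. For $n\in E_t$ with $n\le N$, we have $e^{-s_n}\ge e^t/\sqrt{\log N}$. Hence

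$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in E_t,\ n\le N}\frac1n\le\frac{e^{1+\gamma-t}}{\sqrt\pi}.$$

It follows that, for every fixed reward and every sequence $t_n\to\infty$, the bound (6) improves to

$$m_n\le\sqrt{2\log n-\log\log n+t_n}$$

outside a set of logarithmic density zero. Part (ii) shows that the term $\log\log n$ is optimal.

Part (iii) shows that exceptions are unavoidable: for some rewards, not even $\eta$ nats can be removed from (6) for all large $n$. By (7), the order $\sqrt{\log N}$ in (iii) is the largest possible.

## 5. Conclusion

For a fixed non-Gaussian reward, the RL policy can attain the $\sqrt{\mathsf{KL}}$ bound once every $4\pi$ nats, and no more often on logarithmic average. Approximate tightness on a finer grid forces approximate Gaussianity, at a rate that we determined up to constants. The best of $n$ bound behaves differently, since its slack diverges along almost all $n$ for every fixed sub-Gaussian reward.

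## References

- Y. Bai et al. (2022). Training a helpful and harmless assistant with reinforcement learning from human feedback. arXiv:2204.05862.
- S. G. Bobkov, G. P. Chistyakov and F. Götze (2023). Strictly subgaussian probability distributions. arXiv:2308.01749.
- S. G. Bobkov and F. Götze (2024). Central limit theorem for Rényi divergence of infinite order. arXiv:2402.02259.
- C. Canonne, G. Kamath and T. Steinke (2020). The discrete Gaussian for differential privacy. *NeurIPS*.
- H. Cramér (1946). *Mathematical Methods of Statistics*. Princeton University Press.
- D. Davis and S. Power (2026). The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- L. Gao, J. Schulman and J. Hilton (2023). Scaling laws for reward model overoptimization. *ICML*.
- G. H. Hardy, J. E. Littlewood and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.
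- S. Karlin and W. J. Studden (1966). *Tchebycheff Systems*. Interscience.
- B. Ya. Levin (1980). *Distribution of Zeros of Entire Functions*, revised ed. AMS.
- L. Monteiro Paes, N. Mackraz, B.-J. Theobald and F. Danieli (2026). Theoretical limits of language model alignment. arXiv:2605.07105.
- Y. Mroueh (2024). Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883.
- Y. Zhang (2026). Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819.

## Appendix A. Limitations

The results concern a fixed prompt and the reward that is being optimized. They do not address optimization error or the gap between proxy and golden rewards. Tightness is measured against a valid variance proxy $\sigma^2$, which a fitted slope need not be. We have not optimized the dependence of $C_h$ on $h$.

## Appendix B. Proofs for the RL Policy

### B.1. The Reduction

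*Proof of Lemma 1.* Part (i) follows from $|L(x+iy)|\le L(x)\le e^{x^2/2}$ and uniqueness of Laplace transforms. For the bound on $g$, note that $z=\sqrt{2te^{i\theta}}$ satisfies $(\operatorname{Im}z)^2=t(1-\cos\theta)$.

For (ii) and (iii) we use the standard duality formula

$$G(\Delta)=\inf_{t>0}\frac{\Delta+\psi(t)}t.\tag{8}$$

Here "$\le$" is the Donsker–Varadhan inequality. For "$\ge$", the tilt $d\mu_t\propto e^{tx}d\mu$ has mean $\psi'(t)$ and divergence $t\psi'(t)-\psi(t)$ from $\mu$. If this divergence equals $\Delta$ for some $t>0$, that tilt gives equality. Otherwise all these tilts are feasible by continuity, and $G(\Delta)\ge\lim_{t\to\infty}\psi'(t)=\lim_{t\to\infty}(\Delta+\psi(t))/t$.

(ii) Put $\lambda=\sqrt{2\Delta}$. Then (8) becomes

$$\lambda-G(\Delta)=\sup_{t>0}\frac{a(t)-(t-\lambda)^2/2}{t}.\tag{9}$$

Taking $t=\lambda$ and using $G\ge0$ gives

$$s(\Delta)=\tfrac12(\lambda-G)(\lambda+G)\ge\tfrac12a(\lambda)\ge\tfrac12g(\Delta).$$

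If $a\le\varepsilon<\Delta$ on $(0,\infty)$, then (8) gives $G\ge\sqrt{2(\Delta-\varepsilon)}$, so $s(\Delta)\le\varepsilon$. For $\varepsilon\ge\Delta$ this conclusion is trivial.

A tight budget is therefore a zero of $g$. Conversely, if $g(\Delta)=0$, then the nonnegative function $a$ has a minimum at $\lambda$. Thus $\psi(\lambda)=\lambda^2/2$ and $\psi'(\lambda)=\lambda$. The tilt $\mu_\lambda$ has divergence $\Delta$ and mean $\lambda$, so $\Delta$ is tight. Also $g'(\Delta)=0$, because $g\ge0$ on $(0,\infty)$.

(iii) Let $\kappa'$ be the right side. By (ii), $0\le\kappa\le\kappa'$. If $0<b<\kappa'$, there is $C$ with $a(t)\le Ce^{-bt^2/2}$ for all $t\ge0$. The terms of (9) with $|t-\lambda|>\sqrt{2C}$ are negative. Hence, for large $\lambda$,

$$s(\Delta)\le\lambda(\lambda-G)\le2C\exp\big(-b(\lambda-\sqrt{2C})^2/2\big).$$

So $\kappa\ge b$. ∎

### B.2. Upper Bounds on the Density

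We use three classical facts from Levin (1980, Chapters I, II and V).

**Carleman's formula.** Let $g\not\equiv0$ be holomorphic near $\{\operatorname{Re}w\ge0,\ |w|\ge t_0\}$, with zeros $t_ke^{i\theta_k}$ there, none of modulus $t_0$. Counting multiplicities, as $B\to\infty$,

$$\begin{aligned}\sum_{t_k\le B}\Big(\frac1{t_k}-\frac{t_k}{B^2}\Big)\cos\theta_k={}&\frac1{2\pi}\int_{t_0}^B\Big(\frac1{y^2}-\frac1{B^2}\Big)\log|g(iy)g(-iy)|\,dy\\&+\frac1{\pi B}\int_{-\pi/2}^{\pi/2}\log|g(Be^{i\theta})|\cos\theta\,d\theta+O(1).\end{aligned}\tag{10}$$

**Indicators.** Let $F$ be holomorphic in $|\arg w|<\pi$ and of exponential type in each closed subsector. Its indicator is $h_F(\theta)=\limsup_{t\to\infty}t^{-1}\log|F(te^{i\theta})|$. Either $h_F\equiv-\infty$, or $h_F$ is finite and continuous and satisfies

$$h_F(\theta_2)\sin(\theta_3-\theta_1)\le h_F(\theta_1)\sin(\theta_3-\theta_2)+h_F(\theta_3)\sin(\theta_2-\theta_1)\tag{11}$$

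whenever $\theta_1<\theta_2<\theta_3<\theta_1+\pi$.

**Canonical products.** If $T$ has density $d$, then $\Pi(w)=\prod_{\Delta\in T}(1-w^2/\Delta^2)$ is entire of exponential type, and $t^{-1}\log|\Pi(te^{i\theta})|\to\pi d|\sin\theta|$ for $0<|\theta|<\pi$. By the minimum modulus theorem, there are $C$ and radii $t_j\in[2^j,2^{j+1}]$ such that $|\Pi|\ge e^{-Ct_j}$ on $|w|=t_j$.

*Proof of Theorem 1(i).* The function $f$ is entire and not identically zero. By Jensen's formula and (2), it has $O(B)$ zeros in $|z|\le\sqrt{2B}$ for $B\ge1$. Hence there are $O(B)$ tight budgets up to $B$, and the sum of $\Delta/B^2$ over them is $O(1)$.

Apply (10) to $g$. By (2), we have $\log|g(iy)g(-iy)|\le y+\log4$, and the term from the arc is bounded above. The right side is therefore at most $\frac1{2\pi}\log B+O(1)$. Every term on the left is nonnegative, and each tight budget above $t_0$ appears at least twice. Thus

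$$2\sum_{\Delta\in\mathcal T(\mu),\ \Delta\le B}\frac1\Delta\le\frac{\log B}{2\pi}+O(1).$$

If $h\mathbb N\subset\mathcal T(\mu)$, the sum is at least $h^{-1}\log B-O(1)$, which forces $h\ge4\pi$. ∎

*Proof of inequality (4).* The indicator $h_g$ is not identically $-\infty$. Otherwise the right side of (10) would tend to $-\infty$, while the left side is nonnegative. So $h_g$ is finite and continuous. It is even because $g(\bar w)=\overline{g(w)}$. By Lemma 1,

$$h_g(0)=-\kappa,\qquad h_g(\theta)\le\tfrac12(1-\cos\theta).$$

Let $T\subset\mathcal T(\mu)$ have density $d$, and put $F=g/\Pi^2$. Since the points of $T$ are at least double zeros of $g$, the function $F$ is holomorphic in $|\arg w|<\pi$. It satisfies an exponential bound on every nonreal ray and on the arcs $|w|=t_j$. By the maximum principle on annular sectors, it has exponential type in each closed subsector. For $\theta\ne0$,

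$$h_F(\theta)=h_g(\theta)-2\pi d|\sin\theta|,$$

and by continuity this also holds at $\theta=0$.

Put $u(\theta)=h_F(\theta)+\kappa\cos\theta$. This function is even and vanishes at $0$. It satisfies (11), because the cosine satisfies (11) with equality. The triple $(-t,0,t)$ gives $u(t)\ge0$ for $0<t<\pi/2$. The triple $(0,t,\theta)$, with $t$ small, then gives $u(\theta)\ge0$ for all $0<\theta<\pi$. Combining this with the upper bound on $h_g$ yields

$$(1-2\kappa)\cos\theta+4\pi d\sin\theta\le1\qquad(0\le\theta\le\pi).$$

The vector $(1-2\kappa,4\pi d)$ lies in the closed upper half-plane, so its length is at most $1$. This is (4). ∎

### B.3. Extremal Rewards

*Proof of the converse in Theorem 2 and of Theorem 1(ii).* For $\operatorname{Re}v>0$, let $\varphi_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$. By analytic continuation in $v$, we have $\int e^{\lambda x}\varphi_v(x)\,dx=e^{v\lambda^2/2}$.

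Given $(\kappa,d)$, put $u=1-\kappa\in(0,1)$ and $v=u+2\pi i d$. Condition (4) says exactly that $\operatorname{Re}(1/v)\ge1$. Since $|v|\ge u$, both $\varphi_u$ and $|\varphi_v|$ are at most $u^{-1/2}\varphi$. For $0<c<\sqrt u/2$, the function

$$p=\varphi-c\,(\varphi_u-\operatorname{Re}\varphi_v)$$

is therefore positive. Its Laplace transform is

$$L(\lambda)=e^{\lambda^2/2}-c\,e^{u\lambda^2/2}\big(1-\cos(\pi d\lambda^2)\big)\le e^{\lambda^2/2}.$$

Near $0$ this equals $e^{\lambda^2/2}+O(\lambda^4)$, so $p$ is a probability density of variance $1$. Finally,

$$g(\Delta)=c\,e^{-\kappa\Delta}\big(1-\cos(2\pi d\Delta)\big).$$

By Lemma 1, the tight set is $d^{-1}\mathbb N$ and the decay rate is $\kappa$. For $\kappa=1/2$, $d=1/(4\pi)$ and $c=1/3$, we have $1/v=1-i$, and $p$ is the density (3). ∎

*Proof of Theorem 1(iii).* We take a limit of quadrature rules. An interlacing argument of Chebyshev–Markov–Stieltjes type keeps the limit discrete.

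*Quadrature.* Let $\lambda_k=\sqrt{8\pi k}$ and fix $m\ge2$. The $2m$ functions $e^{\lambda_kx}$ and $xe^{\lambda_kx}$, for $0\le k<m$, form a Chebyshev system: a nonzero linear combination has at most $2m-1$ real zeros. For such a system on a compact interval, every interior point of the cone of moment vectors of positive measures is represented by a measure with exactly $m$ atoms (Karlin and Studden, 1966, Chapter II).

The moment vector of $\mathcal N$ is such an interior point for $[-M,M]$ when $M$ is large. To see this, note that the contribution of $[-1,1]$ is interior to the cone of $[-1,1]$, since a nonzero nonnegative combination has positive integral there. It stays interior after adding the small contribution of $|x|>M$. The remaining contribution lies in the cone of $[-M,M]$.

We obtain a probability law $\nu_m$ with atoms $x_1<\dots<x_m$. Its Laplace transform agrees with that of $\mathcal N$, in value and derivative, at $\lambda_0,\dots,\lambda_{m-1}$. It therefore also agrees with that of $\mu_*$ in the same sense.

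*Interlacing.* Let $\nu$ be $\mathcal N$ or $\mu_*$, and let $D=F_{\nu_m}-F_\nu$ be the difference of distribution functions. Integration by parts gives

$$L_\nu(\lambda)-L_{\nu_m}(\lambda)=\lambda\int e^{\lambda x}D(x)\,dx.$$

The integral thus has at least $2m-1$ real zeros, counted with multiplicity. By Descartes' rule, its number of real zeros is at most the number of sign changes of $D$. (Multiplying $D$ by $x-x_0$ at a sign change $x_0$ removes one sign change and, by Rolle's theorem, at most one zero.)

Now $D$ is negative before $x_1$, positive after $x_m$, and strictly decreasing between atoms. It has at most $2m-1$ sign changes, so both counts equal $2m-1$. This has two consequences.

- The difference $L_\nu-L_{\nu_m}$ has only its $m$ double zeros on $\mathbb R$. It is positive for large $\lambda$, since $\nu_m$ has bounded support. Hence $L_{\nu_m}\le L_{\mu_*}$ on $\mathbb R$.
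- We have $F_{\nu_m}(x_i-)<F_\nu(x_i)<F_{\nu_m}(x_i)$ for both choices of $\nu$. Hence the atom at $x_i$ has mass at least $|\Phi(x_i)-F_{\mu_*}(x_i)|$.

*The limit.* By the first consequence, a subsequence of $(\nu_m)$ converges weakly to a law $\mu$, and the Laplace transforms converge by uniform integrability. Thus $L_\mu\le L_{\mu_*}$, with equality at every $\lambda_k$. So $\mu\in\mathcal S$ and $\mathcal T(\mu)=4\pi\mathbb N$.

The function $\Phi-F_{\mu_*}$ is real analytic and not identically zero, so its zero set $Z$ is locally finite. On a compact interval disjoint from $Z$, the second consequence bounds the number of atoms of $\nu_m$ independently of $m$. The support of $\mu$ therefore has finitely many points in the interior of that interval. Hence the support is countable. ∎

## Appendix C. Proofs for Finitely Many Budgets

### C.1. The Upper Bound in Theorem 3

Let $\tau=h/(4\pi)<1$, and let $\mu\in\mathcal S$ satisfy $s(kh)\le\varepsilon$ for $1\le k\le K$. All constants below depend only on $h$. Put $F(\zeta)=e^{h\zeta/2}g(h\zeta)$. By (2),

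$$|F(\zeta)|\le2e^{2\pi\tau|\zeta|}\qquad(\operatorname{Re}\zeta\ge0).$$

*Step 1: making the zeros exact.* Cauchy's estimate and (2) give $|f''|\le7$ on $\mathbb R$. Since $f\ge0$, Taylor's formula gives $(f')^2\le14f$. By Lemma 1, $g(kh)\le2\varepsilon$. Hence $|F(k)|+|F'(k)|\le Ce^{hk/2}\sqrt\varepsilon$ for $1\le k\le K$.

For $n\le K$, let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials for the nodes $1,\dots,n$. The Hermite interpolant of $F$ is

$$I(\zeta)=\sum_{k=1}^n\Big[F(k)+\big(F'(k)-2\ell_k'(k)F(k)\big)(\zeta-k)\Big]\ell_k(\zeta)^2.$$

We have $|\ell_k'(k)|\le n$, and for $|\zeta|\le2n$,

$$|\ell_k(\zeta)|\le\frac{(3n)^{n-1}}{(k-1)!\,(n-k)!}\le(6e)^n.$$

So $|I|\le\sqrt\varepsilon\,e^{C_1n}$ on that disc, for some $C_1>0$. Choose

$$n=\min\Big(K,\Big\lfloor\frac{\log(1/\varepsilon)}{2C_1+2}\Big\rfloor\Big),$$

which gives $|I|\le e^{-n}$. Since $\min(K,\log(1/\varepsilon))\le(2C_1+2)(n+1)$ and $d_{\rm Kol}\le1$, it suffices to prove $d_{\rm Kol}(\mu,\mathcal N)\le C/\sqrt n$ when $n$ exceeds a constant.

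The function $F_0=F-I$ vanishes to order at least two at $1,\dots,n$. It satisfies $|F_0|\le3e^{2\pi\tau|\zeta|}$ on the half-disc $\Omega=\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le2n\}$.

*Step 2: smallness on a segment.* We use the auxiliary functions familiar from proofs of Carlson-type theorems. With $A=4\pi+4$, put

$$B(\zeta)=\prod_{k=1}^n\frac{\zeta-k}{\zeta+k},\qquad E(\zeta)=\exp\Big(4\tau\zeta\log\frac{\zeta}{2n}-A\zeta\Big).$$

The function $F_0E/B^2$ is holomorphic inside $\Omega$ and continuous on $\Omega$. On the imaginary axis, $|B|=1$ and $|E|=e^{-2\pi\tau|\zeta|}$, so its modulus is at most $3$.

On the arc $\zeta=2ne^{i\theta}$, we use

$$\frac\pi2-\theta\sin\theta=\Big(\frac\pi2-|\theta|\Big)+|\theta|\,(1-\sin|\theta|)\le\pi\cos\theta.$$

This gives $|F_0E|\le3e^{(4\pi-A)\operatorname{Re}\zeta}$. On the same arc,

$$|B|^{-2}=\prod_{k=1}^n\Big(1+\frac{4k\operatorname{Re}\zeta}{|\zeta-k|^2}\Big)\le e^{4\operatorname{Re}\zeta}.$$

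By the maximum principle, $|F_0E/B^2|\le3$ throughout $\Omega$.

For real $1\le x\le n/2$, the inequality $(k-x)/(k+x)\le e^{-2x/k}$ for $k>x$ gives

$$|B(x)|^2\le\exp\Big(-4x\sum_{x<k\le n}\frac1k\Big)\le\exp\Big(-4x\log\frac n{2x}\Big).$$

Consequently,

$$g(hx)\le|F(x)|\le3\exp\Big(-x\Big[4(1-\tau)\log\frac nx-A-8\log2\Big]\Big)+e^{-n}.$$

Here we use $\tau<1$. For any prescribed $M$, we can choose $\eta\in(0,1/4]$, depending only on $M$ and $h$, so that for $n\ge1/\eta$,

$$g(hx)\le4e^{-M\eta n}\qquad(\eta n\le x\le2\eta n).$$

*Step 3: from the segment to the law.* Put $\rho=\sqrt{2h\eta n}$. Then $|f|\le4e^{-M\eta n}$ on $J=[\rho,\sqrt2\rho]$, and $|f|\le2e^{4h\eta n}$ on $|z|\le2\rho$.

Consider the disc $|z|<2\rho$ slit along $J$. By scale invariance, the harmonic measure of $J$, seen from any point with $|z|\le\rho/2$, is at least an absolute constant $\omega>0$. Since $\log|f|$ is subharmonic,

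$$|f(z)|\le4e^{(4h-\omega M)\eta n}\qquad(|z|\le\rho/2).$$

Take $M=(4h+1)/\omega$. Since $f(0)=0$, the Schwarz lemma gives $|f(it)|\le8e^{-\eta n}|t|/\rho$ for $|t|\le\rho/2$.

Esseen's inequality (Feller, 1971, XVI.3) states that, for $T>0$,

$$d_{\rm Kol}(\mu,\mathcal N)\le\frac1\pi\int_{-T}^T\frac{|L(it)-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,T}.$$

The numerator equals $e^{-t^2/2}|f(it)|$. Taking $T=\rho/2$ gives

$$d_{\rm Kol}(\mu,\mathcal N)\le\frac8\pi e^{-\eta n}+\frac C\rho\le\frac{C'}{\sqrt n}.\qquad∎$$

### C.2. The Lower Bounds

*Proof of Proposition 1.* For a constant $c>0$ to be chosen, define

$$A(z)=c\,z^{4K}e^{z^2/8}\prod_{\Delta\in T}(z^2-2\Delta)^2,\qquad W(u)=u^{2K}\prod_{\Delta\in T}(u+2\Delta)^2.$$

Then $A(it)=c\,w(t)$, where $w(t)=W(t^2)e^{-t^2/8}\ge0$. Let

$$q(x)=\frac c{2\pi}\int w(t)\cos(tx)\,dt.$$

This is an even polynomial times $e^{-2x^2}$, and its Laplace transform is $A$. We will show that $\varphi-q$ is the required density.

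Shifting the line of integration in the inversion formula to $\operatorname{Re}z=x$ gives

$$|q(x)|\le\frac{c\,e^{-x^2}}{2\pi}\int W(x^2+t^2)\,e^{(x^2-t^2)/8}\,dt.\tag{12}$$

The function $W'/W$ is decreasing and lies between $2K/u$ and $4K/u$. So $W(u)e^{-3u/8}$ increases up to a point $u=t_*^2\le32K/3$ and decreases afterwards. With $\bar t=\max(|t|,t_*)$, it follows that

$$W(x^2+t^2)e^{(x^2-t^2)/8}\le W(\bar t^2)e^{-3\bar t^2/8}\,e^{x^2/2+t^2/4}\le e^{x^2/2}w(\bar t).$$

The function $w$ increases on $[0,4\sqrt K]$, and $t_*\le\frac56\cdot4\sqrt K$. Hence $t_*w(t_*)\le5\int_{t_*}^\infty w$, and so $\int w(\bar t)\,dt\le6\int w$. By (12),

$$|q(x)|\le6q(0)e^{-x^2/2}.$$

Choose $c$ so that $q(0)=1/(6\sqrt{2\pi})$. Then $\varphi-q\ge0$, and its Laplace transform is $e^{\lambda^2/2}-A(\lambda)$. Since $A(0)=0$ and $A\ge0$ on $\mathbb R$, it is the density of a law $\mu\in\mathcal S$. By Lemma 1, $\mathcal T(\mu)=T$.

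It remains to bound the distance. From $\int(tw)'\,dt=0$ we get

$$\frac14\int t^2w=\int\Big(1+2t^2\frac{W'(t^2)}{W(t^2)}\Big)w\le9K\int w.$$

Using $\cos y\ge1-y^2/2$, we obtain $q(x)\ge q(0)(1-18Kx^2)$. This is at least $q(0)/2$ for $0\le x\le x_0=1/(6\sqrt K)$. Both laws are symmetric, so

$$d_{\rm Kol}(\mu,\mathcal N)\ge\int_0^{x_0}q\ge\frac1{72\sqrt{2\pi K}}\ge\frac1{200\sqrt K}.\qquad∎$$

*Proof of the lower bounds in Theorem 3.* Proposition 1 gives $U_h(K,\varepsilon)\ge1/(200\sqrt K)$.

For $\varepsilon>0$, take the discrete Gaussian on $b\mathbb Z$, with weights proportional to $e^{-x^2/2}$. Its sub-Gaussianity is well known (see Canonne et al., 2020). Choose $b$ so that $\xi=e^{-2\pi^2/b^2}$ equals $\varepsilon/16$. Poisson summation gives

$$1-f(\lambda)=\frac{1+2\sum_{j\ge1}\xi^{j^2}\cos(2\pi j\lambda/b)}{1+2\sum_{j\ge1}\xi^{j^2}}.$$

Thus $0\le f\le4\xi/(1-\xi)\le\varepsilon/2$, and so $a\le\varepsilon$. By Lemma 1, $s\le\varepsilon$ at every budget. This law has no mass in $(0,b)$, and $b\le3$. Its distance to $\mathcal N$ is therefore at least

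$$\tfrac12\big(\Phi(b)-\tfrac12\big)\ge\frac{c}{\sqrt{\log(1/\varepsilon)}}.$$

Finally, if $h\ge4\pi$, apply Theorem 2 with $\kappa=1/2$ and $d=1/h$. It provides one non-Gaussian law that is admissible for all $K$ and $\varepsilon$. ∎

## Appendix D. Proof for the Rényi Divergence

*Proof of Proposition 2.* Standardize so that $\sigma=1$ and $r=R$. Put

$$\delta=\mathbb E_PR>0,\qquad V=(1-\alpha)\sigma_P^2+\alpha,\qquad\lambda=\delta/V.$$

Let $p$ and $q$ be densities of $P$ and $\pi_{\rm ref}$ with respect to a common measure. Hölder's inequality and the two tail assumptions give

$$\begin{aligned}e^{-(1-\alpha)D_\alpha}=\int p^\alpha q^{1-\alpha}&\le\big(\mathbb E_Pe^{-(1-\alpha)\lambda R}\big)^\alpha\big(\mathbb E_{\pi_{\rm ref}}e^{\alpha\lambda R}\big)^{1-\alpha}\\&\le\exp\Big(-\frac{\alpha(1-\alpha)\delta^2}{2V}\Big).\end{aligned}$$

This is (5). Suppose that it is an equality. Equality in Hölder's inequality gives $dP\propto e^{\lambda R}d\pi_{\rm ref}$. The two tail assumptions then say that $\psi$ lies below both parabolas

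$$P_0(t)=\tfrac12t^2,\qquad P_1(t)=\psi(\lambda)+\delta(t-\lambda)+\tfrac12\sigma_P^2(t-\lambda)^2.$$

Equality in the second step says that both parabolas touch $\psi$ at $t=\alpha\lambda$. They have the same value and slope there, so

$$P_1(t)-P_0(t)=\tfrac12(\sigma_P^2-1)(t-\alpha\lambda)^2.$$

From $P_0(0)=\psi(0)\le P_1(0)$ we get $\sigma_P\ge1$. From $P_1(\lambda)=\psi(\lambda)\le P_0(\lambda)$ we get $\sigma_P\le1$. Hence $P_0=P_1$, and $a(\lambda)=a(\alpha\lambda)=0$. By Lemma 1, both $\Delta=\lambda^2/2$ and $\alpha^2\Delta$ are tight.

Conversely, assume the stated conditions and put $\lambda=\sqrt{2\Delta}$. Then $\delta=\psi'(\lambda)=\lambda$ and

$$D_\alpha=\frac{\alpha\psi(\lambda)-\psi(\alpha\lambda)}{1-\alpha}=\frac{\alpha\lambda^2}2.$$

So (5) is an equality. ∎

## Appendix E. Proofs for the Best of $n$ Policy

*Proof of Theorem 4(i).* Let $Q$ be the quantile function of $\mu$, and let $V_n$ have density $nu^{n-1}$ on $(0,1)$. Then $m_n=\mathbb EQ(V_n)$. The divergence of $V_n$ from the uniform law is $k_n$, so (6) holds for every $\mu\in\mathcal S$ by (1).

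The variable $-\log(1-V_n)$ is a maximum of $n$ exponentials, as in Mroueh's reduction. Its mean is $H_n=\sum_{j\le n}1/j$. Since $\sum_{n\ge1}(1-u)u^{n-1}=1$, Jensen's inequality gives, for every real $\lambda$,

$$L(\lambda)=\sum_{n\ge1}\frac1n\,\mathbb E\big[e^{\lambda Q(V_n)}(1-V_n)\big]\ge\sum_{n\ge1}\frac1n\,e^{\lambda m_n-H_n}.$$

This step adapts the weighted-mean proof of the Carleman–Knopp inequalities (Hardy et al., 1952, Chapter IX).

Now use $L(\lambda)\le e^{\lambda^2/2}$ and $H_n-k_n=1+H_{n-1}-\log n\le1+\gamma$. Completing the square gives

$$\sum_{n\ge1}\frac{e^{-s_n}}n\,e^{-(\lambda-m_n)^2/2}\le e^{1+\gamma}.\tag{13}$$

Put $\Lambda=\sqrt{2k_N}$, so that $0\le m_n\le\Lambda$ for $n\le N$. Integrate (13) against Lebesgue measure on $[0,\Lambda]$ plus an atom of mass $\sqrt{\pi/2}$ at each endpoint. This measure has total mass $\Lambda+\sqrt{2\pi}$. For $x\ge0$, we have $\int_x^\infty e^{-t^2/2}dt\le\sqrt{\pi/2}\,e^{-x^2/2}$. Each Gaussian factor with $n\le N$ therefore has integral at least $\sqrt{2\pi}$. Dividing by $\sqrt{2\pi}$ gives (7). ∎

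*Proof of Theorem 4(ii).* The classical expansion of the Gaussian maximum (Cramér, 1946, §28.6) is

$$m_n=\sqrt{2\log n}-\frac{\log(4\pi\log n)-2\gamma+o(1)}{2\sqrt{2\log n}}.$$

Squaring gives the formula for $s_n$. Hence $e^{-s_n}\sim e^{1+\gamma}/\sqrt{4\pi\log n}$, and the left side of (7) is asymptotic to $e^{1+\gamma}\sqrt{(\log N)/\pi}$. ∎

*Proof of Theorem 4(iii).* Put $\theta=\eta/3$. For a large constant $b$ and $j\ge1$, let $a_j=jb$ and $n_j=\lceil e^{a_j^2/2+\theta}\rceil$. Let $\nu$ be the measure with density $a_j/n_j$ on each interval $[a_j-1,a_j]$, and zero elsewhere. For large $b$, we have $\int e^xd\nu\le1/2$. Let $\mu$ consist of $\nu$, its reflection about $0$, and the remaining mass at $0$.

*The law is sub-Gaussian.* By symmetry, it suffices to consider $\lambda\ge0$. For $\lambda\le1$,

$$L(\lambda)=1+2\int(\cosh\lambda x-1)\,d\nu\le1+\lambda^2\int e^xd\nu\le e^{\lambda^2/2}.$$

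For $\lambda\ge1$,

$$e^{-\lambda^2/2}L(\lambda)\le e^{-\lambda^2/2}+e^{-\theta}\sum_{j\ge1}\frac{a_j}\lambda e^{-(\lambda-a_j)^2/2}.\tag{14}$$

If $1\le\lambda\le b/2$, the right side is at most $e^{-1/2}+\sum_ja_je^{-a_j^2/8}$, which is below $1$ for large $b$.

If $\lambda\ge b/2$, use $a_j/\lambda\le1+2|a_j-\lambda|/b$. The term of the sum with $a_j$ nearest to $\lambda$ is at most $1+2/b$. The other points lie at distances at least $b/2,3b/2,\dots$ on each side, so their terms total $o(1)$ as $b\to\infty$, uniformly in $\lambda$. The right side of (14) is then at most $e^{-\theta}+o(1)$. We can thus fix $b$ so that $\mu\in\mathcal S$.

*The slack is small.* Write $a=a_j$ and $n=n_j$, and let $M$ be the maximum of $n$ draws. We bound $\mathbb P(M\le a-y)$ in three ranges.

- For $0\le y\le1$, it is at most $(1-ay/n)^n\le e^{-ay}$.
- For $1\le y\le a$, it is at most $e^{-a}$.
- For $y>a$, it is at most $2^{1-n}\mu((-\infty,a-y])$, by symmetry.

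Integrating over $y$ and using $\int|x|\,d\mu\le1$ gives

$$m_n\ge a-\frac1a-ae^{-a}-2^{1-n}.$$

So $m_{n_j}^2/2\ge a_j^2/2-1-o(1)$, while $k_{n_j}=a_j^2/2+\theta-1+o(1)$. Since $m_n$ is nondecreasing, for all large $j$ we obtain

$$s_n\le2\theta+o(1)\le\eta\qquad(n_j\le n\le e^\theta n_j).$$

These blocks are eventually disjoint, and each contributes $\theta+o(1)$ to $\sum1/n$. The number of blocks below $N$ is asymptotic to $\sqrt{2\log N}/b$. This proves (iii). ∎
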